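# Effective Resistance and the Limits of Optimal PCA in Block-Structured Spiked Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inhomogeneous spiked Wigner model when the noise profile has a geometry. There are $K$ blocks of size $W$, only nearby blocks are observed together, and $K$ may be as large as $e^{o(W)}$. For locally supercritical profiles we determine the optimal estimation error. For a real signal it keeps its mean-field value. For a complex signal, on a geometry without large holes, the recoverable correlation between two blocks is multiplied by $e^{-R/2}$. Here $R$ is an effective resistance, with conductances given by the quadratic vector equation. The optimum is attained by running PCA on small cells and solving one least-squares problem. The spectral method that is optimal for fixed $K$ breaks down much earlier. On a band profile of dimension $N$, its top eigenvector loses all overlap with the signal below $W\asymp N^{3/4}$, whereas recovery remains possible down to $W\asymp\sqrt N$ for complex signals and $W\asymp\log N$ for real ones.

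## 1 Introduction

Principal component analysis (PCA) finds a rank-one signal in a large noisy matrix once the signal passes the threshold of Baik, Ben Arous and Péché (BBP) [2]. Recent work extends this picture to noise whose variance is constant on finitely many blocks. It identifies both the best achievable error [5, 12] and an optimal spectral method [4, 17, 18].

In that setting every coordinate is compared with a positive fraction of the others. Many measurement schemes are local instead: sequencing reads link nearby positions on a genome, and sensors are compared with their neighbours. The number of blocks then grows, and information has to travel through many of them. This paper determines how much of it arrives and how to extract it.

**Settings and open questions —** Let $\beta=1$ for real signals and $\beta=2$ for complex ones. The signal $x=(x_k)_{k\in\mathcal V}$ consists of $K=|\mathcal V|$ blocks of length $W$, and $N=KW$. Let $H$ be an $N\times N$ GOE or GUE matrix, with density proportional to $\exp(-\frac\beta4\operatorname{Tr}H^2)$. Given a symmetric non-negative $K\times K$ matrix $S$, we observe

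$$Y_{kl}=\frac{x_kx_l^*}{\sqrt W}+\frac{H_{kl}}{\sqrt{S_{kl}}}\qquad\text{whenever }S_{kl}>0 .$$

Equivalently, we observe $A=Z+\Xi$, where

$$Z_{kl}=\frac{S_{kl}}W\,x_kx_l^*,\qquad \Xi_{kl}=\sqrt{\frac{S_{kl}}W}\,H_{kl}.$$

Write $D_v$ for the diagonal matrix equal to $v_k$ on block $k$. Pak, Ko and Krzakala [18] proposed PCA on

$$M=A-D_{S\mathbf 1}.\tag{1.1}$$

For fixed $K$, Mergny, Ko and Krzakala [17] proved that this method succeeds exactly when the top eigenvalue $\lambda_1(S)$ exceeds one. They computed its overlap and asked for an extension to general variance profiles. Bandeira, Cipolloni, Schröder and van Handel [4] located the top eigenvalue of $M$ non-asymptotically, allowing $K$ to grow, and left the corresponding overlap estimate open (their Remark 2.13). For a spatially extended profile, two questions remain: what is the optimal error, and does PCA on $M$ attain it?

**Our contributions —**

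1. We find the Bayes error for a Gaussian signal, which is also the minimax error over signals with balanced blocks. For the block $x_ax_b^*$ it equals
$$1-q_aq_b\,e^{-(\beta-1)R_{ab}/2}.$$
Here $q$ solves the quadratic vector equation of [17], and $R_{ab}$ is the effective resistance for the conductances $WS_{kl}q_kq_l$. In the complex case the upper bound needs a geometry without large holes.
2. We give a polynomial-time spectral algorithm that attains this error.
3. We show that PCA on $M$ is not optimal for general profiles, because its top eigenvector localizes. For band profiles the transition is at $W\asymp N^{3/4}$.

**Other related works —** De and Kunisky [9] prove detection lower bounds for dense profiles without block structure. Analogues of (1.1) for multi-view models are analysed in [10, 19]. These results concern mean-field geometries.

Graph Laplacians appear in Cramér–Rao bounds for synchronization [6, 13]. Qualitative recovery and non-recovery results on grids are proved in [1, 11]. Our noise is at the BBP scale, where no coordinate can be estimated consistently. The classical conductances $WS_{kl}$ then give the wrong answer, and the main work is to prove from both sides that they must be multiplied by $q_kq_l$.

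Stitching local spectral estimates is an idea of [7, 8], and twisting phases by a harmonic function goes back to Mermin–Wagner arguments such as [16]. A localization transition at bandwidth $n^{3/5}$ for the Perron vector of band random graphs is proved in [20]. When only the noise is banded and the spike is fully observed, the usual BBP overlap persists down to polylogarithmic bandwidth [4, Example 3.2].

## 2 Main Theoretical Results

### 2.1 Assumptions and Notations

All limits are taken as $W\to\infty$. The set $\mathcal V$ and the matrix $S$ may depend on $W$, while the integers $d$ and $\kappa$ are fixed. Let $\mathcal G$ be the graph on $\mathcal V$ that joins $k\ne l$ when $S_{kl}>0$. Distances and balls refer to $\mathcal G$.

- **(A1) Locality.** $\mathcal V\subset\mathbb Z^d$ and $\mathcal G$ is connected. Moreover $S_{kl}\in\{0\}\cup[1/\kappa,\kappa]$, and $S_{kl}=0$ if $|k-l|_\infty>\kappa$.
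- **(A2) Local supercriticality.** The restriction of $S$ to any ball of radius $\kappa$ has top eigenvalue at least $1+1/\kappa$.
- **(A3) Size.** $\log K=o(W)$.
- **(A4) No large holes.** The cycles of length at most $\kappa$ span the real cycle space of $\mathcal G$.

We always assume (A1)–(A3), and use (A4) only where stated. It holds for bands, trees and lattice boxes of any aspect ratio. The profile need not be smooth, translation invariant or positive semidefinite.

Operations on vectors are entrywise, and $D_v$ also denotes the $K\times K$ diagonal matrix. Let $q$ be the positive solution of

$$\frac{q}{1-q}=Sq ,\tag{2.1}$$

which exists and is unique by Lem. 3.1. In the notation of [17], $q=\mathbf 1-\mathbf g(1)$. Let $\bar q$ be the average of the $q_k$.

Orient the edges arbitrarily. For $e=(k,l)$ put $\nabla_e\phi=\phi_l-\phi_k$ and

$$\sigma_e=W S_{kl}\,q_kq_l .$$

Let $R_{ab}$ be the effective resistance for the conductances $\sigma$, with $R_{aa}=0$. The unit current between $a$ and $b$ is $f=\sigma\nabla\rho$, for a potential with $\rho_a=0$ and $\rho_b=R_{ab}$. It satisfies [15, Ch. 2]

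$$\sum_ef_e\nabla_e\phi=\phi_b-\phi_a\ \text{ for all }\phi,\qquad\sum_e\frac{f_e^2}{\sigma_e}=R_{ab},\qquad|f_e|\le1 .\tag{2.2}$$

Put $\nu_k=\|x_k\|^2/W$. A signal is *balanced* if $\max_k|\nu_k-1|\to0$. A *Gaussian signal* has i.i.d. standard real or complex Gaussian entries, with $\mathbb E|x_i|^2=1$. By (A3), it is balanced with high probability. The error of an estimator $\widehat P$ of $xx^*$ is

$$\mathrm{Err}_{ab}(\widehat P)=W^{-2}\,\mathbb E\|\widehat P_{ab}-x_ax_b^*\|_F^2 .$$

The letters $c,C$ denote positive constants. An event is *overwhelming* if it fails with probability at most $N^{-10}$. Suppose a quantity exceeds each fixed $\varepsilon$ with probability at most $e^{-c(\varepsilon)W}$ for large $W$. By (A3), it is then $o(1)$ on an overwhelming event.

### 2.2 The Optimal Error and an Algorithm Attaining It

Choose a maximal set of centres in $\mathcal V$ at mutual distance greater than $2\kappa$. Assign each block to its nearest centre, breaking ties by a fixed order. The resulting *tiles* are connected, have radius at most $2\kappa$, and contain the ball of radius $\kappa$ about their centre.

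Shift the grid of cubes of side $L$ in $\mathbb Z^d$ uniformly at random, and group the tiles whose centres lie in the same cube. The connected components of the groups are the *cells*. Each has $O(L^d)$ blocks.

**Stitched PCA.**

1. In each cell, form (1.1) and (2.1) with $S$ restricted to the cell, and call the solution $q'$. Let $(m_k)$ be the top eigenvector, scaled so that $\sum_k\|m_k\|^2=W\sum_kq'_k$ over the cell.
2. For an edge $e=(k,l)$ between two cells, set $\omega_e=\arg(m_k^*A_{kl}m_l)$. Inside cells, set $\omega_e=0$.
3. If $\beta=2$, reduce to $(-\pi,\pi]$ the circulation of $\omega$ around each cycle of length at most $\kappa$. Let $\omega^\circ$ minimize $\sum_e\sigma_e(\omega_e^\circ)^2$ among real edge functions with these circulations. If there is none, or if $\beta=1$, set $\omega^\circ=0$.
4. Solve $\nabla\hat\theta=\omega-\omega^\circ$ along a spanning tree, and output
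$$\widehat P_{ab}=e^{-(\beta-1)R_{ab}/4}\,e^{-i(\hat\theta_a-\hat\theta_b)}\,m_am_b^* .$$

**Theorem 2.1.** *Let $\mathcal M_{ab}=1-q_aq_b\,e^{-(\beta-1)R_{ab}/2}$. The following hold uniformly in $a,b\in\mathcal V$.*

1. *For a Gaussian signal, every estimator satisfies $\mathrm{Err}_{ab}\ge\mathcal M_{ab}-o(1)$.*
2. *Suppose that $\beta=1$, or that $\beta=2$ and (A4) holds. For every $\varepsilon>0$ there is $L=L(\varepsilon,d,\kappa)$ such that stitched PCA satisfies $\mathrm{Err}_{ab}\le\mathcal M_{ab}+\varepsilon+o(1)$. This holds for every balanced deterministic signal, and for a Gaussian signal.*

Under the hypotheses of part 2, $\mathcal M_{ab}$ is therefore the Bayes error. It is also the minimax error over $\{\max_k|\nu_k-1|\le\delta\}$ whenever $\delta\to0$ and $\delta^2W\gg1+\log K$. Indeed, a Gaussian signal lies in this set with high probability, and on it one may restrict to estimators with $\|\widehat P_{ab}\|_F\le2W$.

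### 2.3 Localization Transition for the Top Eigenvector

**Theorem 2.2.** *Let the signal be Gaussian, let $\log K\le W^{1/4}$, and let $u$ be a unit top eigenvector of $M$. The following hold in probability, for both values of $\beta$.*

1. *If $N\max_{a,b}R_{ab}^2\to0$, then $|u^*x|^2/N=\bar q+o(1)$. Hence $N\bar q\,uu^*$ attains the optimal average error $1-\bar q^2$.*
2. *Let $\mathcal V=\{1,\dots,n\}^d$ with $n^{4-d}/W\to\infty$. For every $\varepsilon>0$, some cube of side $\varepsilon n$ carries $1-o(1)$ of the mass of $u$. In particular $|u^*x|^2/N\to0$.*

On lattice cubes in dimension two or three, $\max R_{ab}=O(\log K/W)\to0$. So PCA on $M$ can fail completely while the optimal error is still $1-\bar q^2$. In dimension one the two conditions are complementary.

**Corollary 2.3 (Band profiles).** *Let $\mathcal V=\{1,\dots,K\}$ with $K\to\infty$, and let $S_{kl}=s_{|k-l|}$ for a fixed finitely supported sequence with $s_1>0$. Suppose that $\lambda=\sum_{j\in\mathbb Z}s_{|j|}>1$, and put $q_\star=1-1/\lambda$ and $D=\sum_{j\ge1}j^2s_j$. Let $\mathrm{MMSE}$ be the Bayes error for a Gaussian signal, averaged over $a,b$.*

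1. *For $\beta=1$, $\mathrm{MMSE}\to1-q_\star^2$ if $W\gg\log N$, and $\mathrm{MMSE}\to1$ if $W\ll\log N$.*
2. *For $\beta=2$, suppose that $W\gg\log N$ and $N/(2q_\star^2DW^2)\to\alpha\in[0,\infty]$. Then, with the endpoint values defined by continuity,*
$$\mathrm{MMSE}\to1-2q_\star^2\,\frac{\alpha-1+e^{-\alpha}}{\alpha^2}.$$
3. *For both values of $\beta$, $|u^*x|^2/N$ tends to $q_\star$ if $W\gg N^{3/4}$, and to $0$ if $\log^4N\le W\ll N^{3/4}$.*

## 3 Outline of the Proof

Thm. 2.1 rests on two facts about a bounded number of blocks. The phase errors of PCA are at most those of a Gaussian free field with conductances $2\sigma$ (Prop. 3.3). The Fisher information about a twist of the phases is at most the energy of the twist in the same network (Prop. 3.4). We assemble these facts along the unit current and along its potential, respectively. Thm. 2.2 and Cor. 2.3 are proved in Apps. D and E.

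### 3.1 Properties of the Quadratic Vector Equation and of the Resolvent

In Secs. 3.1–3.3, all matrices are restricted to a set $\mathcal U\subset\mathcal V$. For a field $\gamma\ge0$ on $\mathcal U$, consider

$$q=F(\gamma+Sq),\qquad F(y)=\frac y{1+y}.\tag{3.1}$$

Call $(\mathcal U,\gamma)$ *admissible* if (3.1) has a solution with $\min_k q_k\ge c_0$, for a fixed $c_0>0$.

**Lemma 3.1.**

1. *Eq. (3.1) has a largest solution. It dominates every subsolution, that is, every $v\in[0,1]^{\mathcal U}$ with $v\le F(\gamma+Sv)$.*
2. *If $\mathcal U$ is a union of tiles, then $(\mathcal U,0)$ is admissible with $c_0=c_0(\kappa)$.*
3. *Let $q,q'$ take values in $[c_0,1]$. Suppose they solve (3.1) within distance $\ell$ of $k$, with the same rows of $S$ and with fields differing by at most $\delta$. Then $|q_k-q_k'|\le C(e^{-c\ell}+\delta)$. In particular, positive solutions are unique.*

**Proof.** For part 1, iterate the increasing map (3.1) from $\mathbf 1$.

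For part 2, take the Perron vector of the central ball of a tile, scale it to have maximum $1/(\kappa+1)$, and extend it by zero. By (A2) this is a subsolution, so $q\ge1/(\kappa+1)$ somewhere in each tile. Neighbours satisfy $q_k\ge F(q_l/\kappa)$, and tiles are connected with bounded diameter.

For part 3, the derivative of $t\mapsto\log F(e^t)$ is $1-F(e^t)$. Hence
$$|\log(q_j/q_j')|\le(1-c_0)\max_{i:\,S_{ji}>0}|\log(q_i/q_i')|+C\delta$$
wherever both equations hold. Iterate $\ell$ times. ∎

For an admissible pair, put

$$g=1-q,\qquad w=q/g=\gamma+Sq,\qquad\Lambda=D_g^{-1}-S,\qquad B=(D_g^{-2}-S)^{-1}.$$

Substituting (3.1) gives

$$\Lambda q=\gamma,\qquad(D_g^{-2}-S)q=w^2+\gamma,\tag{3.2}$$

$$\langle q\phi,\Lambda\,q\phi\rangle=\sum_{k<l}S_{kl}q_kq_l(\phi_k-\phi_l)^2+\sum_k\gamma_kq_k\phi_k^2 .\tag{3.3}$$

Thus $\Lambda\succeq0$ and $B\succ0$.

Let $\Pi_k$ be the projection onto block $k$. Let $X$ be the matrix whose $k$-th column is $x_k$ padded with zeros, so that $Z=XSX^*/W$. With $c_1=c_0^2/8$, define

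$$\mathcal L_0=D_{\mathbf 1+\gamma+S\mathbf 1}-\Xi,\qquad\mathcal L=\mathcal L_0-Z,\qquad G=\max(\mathcal L_0,c_1)^{-1},\qquad\Gamma=\frac{X^*GX}W ,$$

where the maximum acts on eigenvalues. For $\gamma=0$ we have $\mathcal L=I-M$.

**Proposition 3.2.** *Let $(\mathcal U,\gamma)$ be admissible with $\log|\mathcal U|\le W^{1/4}$. The following hold with constants independent of $|\mathcal U|$.*

1. *The event $\Omega=\{\|\Xi\|\le C,\ \mathcal L_0\succ c_1\}$ has probability at least $1-Ce^{-cW}$.*
2. *$\mathbb E\operatorname{Tr}(\Pi_kG)/W=g_k+O(W^{-1})$ and $\mathbb E\operatorname{Tr}(\Pi_kG\Pi_lG)/W=B_{kl}+O(W^{-1/2})$.*
3. *Suppose that $\Omega$ holds, $\gamma$ is bounded, and all $\nu_k\in[\frac12,2]$. Then the ordered eigenvalues of $\mathcal L$ and of $(\Gamma^{-1}-S)\oplus I$ agree up to factors in $[c,C]$. If $\mathcal L$ is invertible, then $X^*\mathcal L^{-1}X/W=(\Gamma^{-1}-S)^{-1}$.*

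**Proof.** See App. A. ∎

Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm, so $G$ is an $O(W^{-1/2})$-Lipschitz function of $H$. The law of $\Xi$ is invariant under block-diagonal orthogonal or unitary conjugation. Hence $\mathbb EG$ and $\mathbb E\,G\Pi_kG$ are diagonal and constant on blocks. For bounded $|\mathcal U|$ and balanced $x$, Gaussian concentration gives

$$\Gamma=D_g+o(1),\qquad X^*G\Pi_kGX/W=\operatorname{Diag}\big((B_{kl})_l\big)+o(1),\tag{3.4}$$

where deviations of any fixed size have exponentially small probability.

### 3.2 Phase Fluctuations of PCA in a Cell

**Proposition 3.3.** *Let $\mathcal U$ be connected and of bounded size, let $(\mathcal U,0)$ be admissible, and let $x$ be balanced. Let $m$ be the top eigenvector of $M$ with $\|m\|^2=W\sum_kq_k$. Put $\mu_k=x_k^*m_k/W$, with the global phase chosen so that $\sum_k\mu_k\ge0$.*

1. *On an overwhelming event, $\mu_k=q_k+o(1)$ and $\|m_k\|^2/W=q_k+o(1)$ for all $k$.*
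2. *Let $\beta=2$. Set $\psi_k=\arg\mu_k$ on this event and $\psi=0$ off it. Then $\psi$ and $-\psi$ have the same law. Uniformly over real edge functions $f$,*
$$\mathbb E\Big(\sum_ef_e\nabla_e\psi\Big)^2\le(1+o(1))\sum_{e=(k,l)}\frac{f_e^2}{2WS_{kl}q_kq_l}.$$

**Proof.** See App. B. Part 1 is a quantitative form of the overlap theorem of [17]. Part 2 comes from linearizing the imaginary part of the eigenvector equation. ∎

### 3.3 Fisher Information of a Twist

Let $\mathcal U$ be connected and of bounded size, and let the signal be Gaussian. Besides $A$, suppose we observe a bounded, nonzero number of side channels

$$h_t=\gamma_t\,e^{-i\tau\chi_t}x_{k(t)}+\sqrt{\gamma_t}\,\zeta_t .$$

The $\zeta_t$ are independent standard Gaussian vectors, the $\chi_t$ are real, and the strengths $\gamma_t$ lie in a fixed compact subset of $(0,\infty)$. For $\beta=1$ we take $\tau=0$. Let the field at $k$ be the total strength of the channels with $k(t)=k$. This pair is admissible because $\mathcal U$ is connected and bounded. Write $\langle\cdot\rangle$ for the posterior mean at $\tau=0$.

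**Proposition 3.4.**

1. *$\mathbb E\|\langle x_k\rangle\|^2/W=q_k+o(1)$ and $\mathbb E\|\langle x_kx_k^*\rangle\|_F^2/W^2=q_k^2+o(1)$.*
2. *Let $\beta=2$. Uniformly in $\chi$ and $\phi\in\mathbb R^{\mathcal U}$, the Fisher information about $\tau$ at $\tau=0$ is at most*
$$(2+o(1))\,W\Big[\sum_{k<l}S_{kl}q_kq_l(\phi_k-\phi_l)^2+\sum_t\gamma_tq_{k(t)}(\chi_t-\phi_{k(t)})^2\Big].$$

**Proof.** See App. C. Integration by parts under the posterior shows that $\langle x\rangle$ nearly solves a linear system with matrix $\mathcal L$. This identifies the score up to an error of order one. ∎

### 3.4 Proof of the Upper Bound in Thm. 2.1

Let $x$ be balanced. The loss is then bounded, so events of vanishing probability can be ignored. The Gaussian case follows by conditioning on $x$ and uniform integrability.

By Lem. 3.1, $q'\ge c_0$. A given ball of radius $\ell$ lies in a single cell with probability at least $1-C\ell/L$ over the shift. Lem. 3.1 therefore gives

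$$\max_k\mathbb E_{\rm shift}|q'_k-q_k|\le\varepsilon_L,\qquad\varepsilon_L\to0\text{ as }L\to\infty.\tag{3.5}$$

Fix the shift, and put $\sigma'_e=WS_{kl}q_k'q_l'$ and $\theta_k=\arg(x_k^*m_k)$. With high probability the event of Prop. 3.3 holds in every cell. Condition on the data inside the cells. For the edges between cells, the variables $m_k^*A_{kl}m_l$ are then independent Gaussians. Their means have argument $\nabla_e\theta$ and modulus $(1+o(1))\sigma_e'$. Their variances are $S_{kl}\|m_k\|^2\|m_l\|^2/W=(1+o(1))\sigma'_e$.

**Real signals —** By (A3), with high probability all these variables have the sign of their mean. Then $\hat\theta-\theta$ is constant modulo $2\pi$, and the error is $1-q_a'q_b'+o(1)$. Eq. (3.5) finishes the proof.

**Complex signals —** We have $\omega\equiv\nabla\theta+\xi\pmod{2\pi}$, where $\xi=-\nabla\psi$ inside cells. Between cells the $\xi_e$ are conditionally independent and symmetric, with second moment $(1+o(1))/(2\sigma_e')$ and fourth moment $O(W^{-2})$.

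With high probability $\max_e|\xi_e|<\pi/\kappa$. The circulations computed in step 3 are then those of $\xi$. By (A4), $\xi-\omega^\circ=\nabla\phi$ for a real function $\phi$. So $\hat\theta\equiv\theta+\phi$ up to a constant.

Let $f=\sigma\nabla\rho$ be the unit current between $a$ and $b$, and put $R=R_{ab}$. Minimality of $\omega^\circ$ gives $\sum_ef_e\omega_e^\circ=0$. Hence $\phi_b-\phi_a=\sum_ef_e\xi_e$ by (2.2). Expanding the square, the error is

$$1-2q_a'q_b'\,e^{-R/4}\,\mathbb E\cos\Big(\sum_ef_e\xi_e\Big)+q'_aq'_b\,e^{-R/2}+o(1).\tag{3.6}$$

Since $|f_e|\le1$, the edges between cells contribute the conditional characteristic function $\exp(-\sum f_e^2/4\sigma_e')+o(1)$, with the sum taken over those edges. Its leading term is deterministic.

The cells are independent. By Prop. 3.3 and $\cos y\ge1-y^2/2$, each contributes a real factor at least $\exp(-(1+o(1))\sum f_e^2/4\sigma'_e)$. This sum runs over the edges of the cell and is $O(1/W)$. Therefore

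$$\mathbb E\cos\Big(\sum_ef_e\xi_e\Big)\ge e^{-R'/4}-o(1),\qquad R'=\sum_e\frac{f_e^2}{\sigma_e'}.$$

By (2.2) and (3.5), $\mathbb E_{\rm shift}R'\le(1+C\varepsilon_L)R$. Jensen's inequality gives $\mathbb E_{\rm shift}e^{-R'/4}\ge e^{-R/4}-C\varepsilon_L$, uniformly in $R$. So the average of (3.6) is at most $\mathcal M_{ab}+C\varepsilon_L+o(1)$. ∎

### 3.5 Proof of the Lower Bound in Thm. 2.1

The Bayes error is $1-\mathcal C_{ab}+o(1)$, where

$$\mathcal C_{ab}=W^{-2}\,\mathbb E\big\|\mathbb E[x_ax_b^*\mid A]\big\|_F^2 .$$

Revealing more information can only increase $\mathcal C_{ab}$.

**Revealing blocks —** Suppose some blocks are revealed and are balanced, and let $\mathcal U$ be a bounded component of the rest. For $k\in\mathcal U$ and a revealed neighbour $l$, the vector $A_{kl}x_l$ is a sufficient statistic for $A_{kl}$. It is a side channel of strength $S_{kl}\nu_l$, so Prop. 3.4 applies to $\mathcal U$.

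Let $\hat q$ be the corresponding solution of (3.1). By concavity of $F$, $q/2$ is a subsolution, so $\hat q\ge q/2$. By Lem. 3.1, $\hat q_k=q_k+O(e^{-c\ell})$ at distance greater than $\ell$ from the revealed blocks.

Now reveal everything outside the ball of radius $\ell$ about $a$, and add a side channel of strength $1/\ell$ at $a$. Letting $W\to\infty$ and then $\ell\to\infty$ gives $\mathcal C_{aa}\le q_a^2+o(1)$. If $x'$ is a posterior sample, then

$$\mathcal C_{ab}=W^{-2}\,\mathbb E\big[(x_a^*x_a')\overline{(x_b^*x_b')}\big]\le\sqrt{\mathcal C_{aa}\mathcal C_{bb}}\le q_aq_b+o(1).$$

This settles $\beta=1$, and also the case $R_{ab}\to0$. Passing to a subsequence, we may assume that $\beta=2$ and that $R=R_{ab}$ is bounded below.

**Cutting along equipotentials —** By (2.2), $|\nabla_e\rho|\le\delta:=\kappa/(c_0^2W)$ on every edge. Fix $\ell\ge1$ and $L\ge10\ell$, and let $p=\lfloor R/(L\delta)\rfloor-3$, which tends to infinity. For $U\in[0,1]$ and $1\le j\le p+1$, define the *separators*

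$$\mathcal S_j=\{k:\ t_j\le\rho_k\le t_j+\delta\},\qquad t_j=(U+j)L\delta .$$

No edge jumps over a separator. The remaining blocks form *slabs* $0,\dots,p+1$, ordered by potential. Slab $0$ contains $a$ and slab $p+1$ contains $b$, both at distance at least $L-1$ from the separators.

Call a block a *wall* if one of its coordinates lies in $\{1,\dots,\kappa\}$ modulo $L$, after a shift of $\mathbb Z^d$. Removing the walls leaves components of at most $L^d$ blocks. Call an edge *near* if it is within distance $\ell$ of a wall or a separator. For uniform $U$ and a uniform shift, each edge is near with probability at most $C\ell/L$. We can therefore fix both so that

$$\sum_{e\text{ near}}\sigma_e(\nabla_e\rho)^2\le\frac{C\ell}LR .\tag{3.7}$$

Let $\theta_1,\dots,\theta_{p+1}$ be independent uniform angles, and reveal $z_k=e^{-i\theta_j}x_k$ for $k\in\mathcal S_j$. Then $z$ is independent of the angles. We condition on $z$, which is balanced with high probability.

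Put $\tau_j=\theta_{j+1}-\theta_j$. Put $\tilde x=e^{-i\theta_j}x$ in slab $j\ge1$, and $\tilde x=e^{-i\theta_1}x$ in slab $0$. The observations that involve slab $j$ depend only on its $\tilde x$, its noise and, for $1\le j\le p$, on $\tau_j$. These variables are independent between slabs. Since $x_ax_b^*=\tilde x_a\tilde x_b^*\prod_je^{-i\tau_j}$, the posterior mean factorizes.

The two end factors are bounded by revealing $\tilde x$ outside the balls of radius $\ell$ about $a$ and $b$, and applying Prop. 3.4. Conditionally on $z$, this gives

$$\mathcal C_{ab}\le\big(q_aq_b+Ce^{-c\ell}+o(1)\big)\prod_{j=1}^p\alpha_j,\qquad\alpha_j=\mathbb E\big|\mathbb E[e^{i\tau_j}\mid\text{data of slab }j]\big|^2 .\tag{3.8}$$

**One slab —** Let $I_j$ be the Fisher information about $\tau=\tau_j$ in slab $j$. It does not depend on $\tau$, since changing $\tau$ only rotates the observations that touch $\mathcal S_{j+1}$.

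We use the van Trees argument on the circle. Let $\pi$ be the posterior density of $\tau$, and write $\int e^{i\tau}\pi=re^{i\hat\tau}$ with $r\ge0$. Then

$$r=-\int\sin(\tau-\hat\tau)\,\pi'\le\Big((1-r^2)\int\frac{\pi'^2}{\pi}\Big)^{1/2}.$$

The last integral has mean $I_j$. Solving for $r^2$ and applying Jensen's inequality gives $\alpha_j\le I_j/(1+I_j)$.

To bound $I_j$, let $\chi_k$ be $(\rho_k-t_j-\delta)/((L-1)\delta)$ clipped to $[0,1]$. It equals $0$ on $\mathcal S_j$ and $1$ on $\mathcal S_{j+1}$. For $\tau$ near zero, also reveal $z_l=e^{-i\tau\chi_l}\tilde x_l$ on the walls of the slab. This can only increase the Fisher information, and the law of these vectors does not depend on $\tau$.

Given $z$, the information is a sum over independent pieces.

- An edge between two revealed blocks contributes $2WS_{kl}\nu_k\nu_l(\nabla_e\chi)^2$.
- An unrevealed component is the experiment of Prop. 3.4, with side channels $A_{kl}z_l$. We apply that proposition with $\phi=\chi$.
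- If a wall adjacent to a component is unbalanced, we reveal $e^{-i\tau\chi_k}\tilde x_k$ in the component too, and use the first bound. In expectation this adds $o(1)\,\sigma_e(\nabla_e\chi)^2$ per edge.

We have $\hat q\le1\le q/c_0$ everywhere, and $\hat q\le(1+Ce^{-c\ell})q$ at the ends of edges that are not near. Summing over slabs, (2.2) and (3.7) give

$$\frac1p\sum_jI_j\le\bar I:=\frac{2R\,(1+Ce^{-c\ell}+C\ell/L+o(1))}{p\,(L-1)^2\delta^2}.$$

The function $\log(I/(1+I))$ is increasing and concave, so $\prod_j\alpha_j\le(1+1/\bar I)^{-p}$. Since $pL\delta/R\to1$, we have $\bar I\to\infty$. For any $\varepsilon>0$, we also have $p/\bar I\ge(1-\varepsilon)R/2$ once $\ell$ and $L/\ell$ are large. Finally, $e^{-(1-\varepsilon)R/2}\to e^{-R/2}$ uniformly in $R$ as $\varepsilon\to0$. So (3.8) gives $\mathcal C_{ab}\le q_aq_be^{-R/2}+o(1)$. ∎

## 4 Conclusion

On a spatially extended profile, the quadratic vector equation determines two things: the local overlap, and the conductances through which phase information travels. PCA on (1.1) extracts both optimally within a cell. Applied to a large system in low dimension it localizes, and the local estimates have to be stitched.

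Several cases remain open. For complex signals on geometries with large holes we prove only the lower bound, and we expect winding numbers to increase the error. We do not treat subcritical regions, higher rank, or $\log K\gtrsim W$ in dimension $d\ge2$. For a specific non-Gaussian prior, our formula is only an upper bound on the Bayes error.

## A Proof of Prop. 3.2 (Resolvent Estimates)

**Part 1.** We use the inequality of [3] together with Lehner's formula [14]; see Thm. 2.2 and Eq. (1.6) of [4]. Let $A_0$ be deterministic and Hermitian. Let $\Xi$ be a centred Hermitian Gaussian matrix of size $N$, and let $v^2$ be the operator norm of the covariance matrix of its entries. For every $D\succ0$, with probability at least $1-e^{-t^2}$,

$$\lambda_1(A_0+\Xi)\le\lambda_1(A_0+D^{-1}+\mathbb E\,\Xi D\Xi)+Cv^{1/2}\|\mathbb E\,\Xi^2\|^{1/4}(\log N)^{3/4}+Cvt .$$

In our model $v=O(W^{-1/2})$, so the logarithmic term is $o(1)$. Take $t=c\sqrt W$ with $c$ small. The choice $A_0=0$, $D=I$, applied to $\pm\Xi$, bounds $\|\Xi\|$.

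Next take $A_0=-D_{\mathbf 1+\gamma+S\mathbf 1}$ and $D=D_{\mathbf 1-q/2}$. Up to $O(1/W)$, the matrix on the right is diagonal with entries

$$\frac{q/2}{1-q/2}-\gamma-\frac{Sq}2\le\frac{q/2}{1-q/2}-\frac{q/2}{1-q}\le-\frac{q^2}4\le-2c_1 .$$

**Part 2.** Let $\bar g_k=\mathbb E\operatorname{Tr}(\Pi_kG)/W$. By the Gaussian Poincaré inequality, $\operatorname{Tr}(\Pi_kG)/W$ has variance $O(W^{-2})$. On $\Omega$ we have $\mathcal L_0G=I$ and $dG=G(d\Xi)G$. Since $G$ is bounded and Lipschitz, the complement of $\Omega$ contributes exponentially small terms. Gaussian integration by parts in $\mathbb E\operatorname{Tr}(\Pi_k\Xi G)$ gives

$$\mathbf 1=(\mathbf 1+\gamma+S\mathbf 1)\,\bar g-\bar g\,(S\bar g)+O(1/W).$$

For $\beta=1$, the error includes the term $\sum_lS_{kl}\,\mathbb E\operatorname{Tr}(\Pi_kG\Pi_lG)/W^2$. Since $\mathbf 1+\gamma+S\mathbf 1=1/g+Sg$, we get

$$(I-D_g^2S)(\bar g-g)=O\big(W^{-1}+\|\bar g-g\|_\infty^2\big).$$

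By (3.2), $D_g^2Sq\le q-q^2$. The Neumann series then shows that $\|(I-D_g^2S)^{-1}\|_{\infty\to\infty}\le c_0^{-2}$. So $\delta=\|\bar g-g\|_\infty$ satisfies $\delta\le C/W+C\delta^2$.

The same inequality holds for each field $\gamma+t\mathbf 1$ with $t\ge0$. As $\delta$ is continuous in $t$ and vanishes at infinity, $\delta=O(1/W)$.

Finally, increase $\gamma_l$ by $t=W^{-1/2}$. On $\Omega$, $G$ changes by $-tG\Pi_lG+O(t^2)$. By (3.1) and the same Neumann bound, $g_k$ changes by $-tB_{kl}+O(t^2)$. Comparing the two changes gives the second estimate.

**Part 3.** The matrix $G^{1/2}\mathcal LG^{1/2}=I-G^{1/2}XSX^*G^{1/2}/W$ is unitarily equivalent to $\Gamma^{1/2}(\Gamma^{-1}-S)\Gamma^{1/2}\oplus I$. The spectra of $G$ and $\Gamma$ lie in $[c,C]$, so the min-max principle gives the first claim. The second is the Woodbury identity. ∎

## B Proof of Prop. 3.3 (Phase Fluctuations of PCA)

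By block invariance we may take $x$ real. We work on the overwhelming event where $\Omega$ and (3.4) hold. Complex conjugation of $H$ preserves this event and sends $\psi$ to $-\psi$, which gives the symmetry.

**Part 1.** By (3.3), $\Lambda$ has kernel spanned by $q$ and a spectral gap bounded below. By Prop. 3.2, the lowest eigenvalue of $I-M$ is simple and equals $-z$ for some $z=o(1)$. Write $G(z)=(\mathcal L_0+z)^{-1}$ and $\Gamma(z)=X^*G(z)X/W$. The eigenvector equation gives

$$m=G(z)XS\mu,\qquad\mu=\Gamma(z)S\mu .\tag{B.1}$$

Hence $\Lambda\mu=o(1)$, and $\mu=tq+o(1)$ for some $t\ge0$. Now $Sq=w$, and $Bw^2=q$ by (3.2). So (3.4) yields
$$\|m_k\|^2/W=t^2(Bw^2)_k+o(1)=t^2q_k+o(1).$$
The normalization of $m$ forces $t=1+o(1)$.

**Part 2.** On $\Omega$, let $\Upsilon$ be the supremum of $|\Gamma_{kl}(z')|$ over $k\ne l$ and complex $|z'|\le c_1/4$. For $|z'|=c_1/2$ and $k\neq l$, block invariance gives

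$$\mathbb E\,1_\Omega|\Gamma_{kl}(z')|^2=\frac{\nu_k\nu_l}{W^2}\,\mathbb E\,1_\Omega\|\Pi_kG(z')\Pi_l\|_F^2\le\frac CW .$$

By Cauchy's formula, $\mathbb E\,1_\Omega\Upsilon^2\le C/W$, and $\Gamma_{kl}(z)=\Gamma_{kl}+o(\Upsilon)$ for $k\ne l$.

The diagonal of $\Gamma(z)$ is real. Taking entrywise imaginary parts in (B.1) gives

$$(D_g\Lambda+o(1))\operatorname{Im}\mu=(\operatorname{Im}\Gamma)\,w+o(\Upsilon).$$

The entries of $\operatorname{Im}\mu$ sum to zero, and $\Lambda$ is bounded below on that hyperplane. Thus $\operatorname{Im}\mu=O(\Upsilon)$ and $\operatorname{Im}\mu=q\psi+o(\Upsilon)$. By (3.3), $\Delta=D_q\Lambda D_q$ is the Laplacian with conductances $c_e=S_{kl}q_kq_l$. We have obtained

$$\Delta\psi=D_w(\operatorname{Im}\Gamma)\,w+o(\Upsilon).$$

Let $(c_e\nabla_e\rho)$, with $\sum_k\rho_k=0$, be the orthogonal projection of $f$ onto currents of this form, for the norm $\sum f_e^2/c_e$. Then $c\|\rho\|^2\le\langle\rho,\Delta\rho\rangle\le\sum f_e^2/c_e$, and

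$$\sum_ef_e\nabla_e\psi=\langle\rho,\Delta\psi\rangle=\sum_{k<l}(\rho_k-\rho_l)\,w_kw_l\operatorname{Im}\Gamma_{kl}+o(\|\rho\|\Upsilon).$$

The law of $\Gamma$ is invariant under conjugation by diagonal phases. So the variables $\operatorname{Im}\Gamma_{kl}$, $k<l$, are centred and uncorrelated. By Prop. 3.2, their variances are $\frac12\mathbb E|\Gamma_{kl}|^2=(B_{kl}+o(1))/(2W)$.

It remains to bound the resulting quadratic form. Use $Bw^2=q$, and the inequality $\langle v,Bv\rangle\ge2\langle v,y\rangle-\langle y,B^{-1}y\rangle$ with $v=w^2\rho$ and $y=q\rho$:

$$\begin{aligned}\sum_{k<l}(\rho_k-\rho_l)^2w_k^2w_l^2B_{kl}&=\sum_k\rho_k^2w_k^2q_k-\langle w^2\rho,Bw^2\rho\rangle\\&\le\sum_k\rho_k^2w_k^2(1-q_k)-\langle q\rho,Sq\rho\rangle=\langle\rho,\Delta\rho\rangle .\end{aligned}$$

The last step uses $w^2(1-q)=q^2/g$. ∎

## C Proof of Prop. 3.4 (Posterior Mean and Fisher Information)

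Take $\tau=0$, pad all vectors with zeros, and put $h=\sum_th_t$ and $y=S(\nu-\mathbf 1)$. The posterior density is proportional to $e^{-\beta\mathcal H/2}$, where

$$\mathcal H(x)=x^*(D_{\mathbf 1+\gamma}-A)x-2\operatorname{Re}h^*x+\frac W2\langle\nu,S\nu\rangle .$$

Its derivative in $\bar x$ (half its gradient if $\beta=1$) is $\mathcal Lx-h+D_yx$. The matrix $\mathcal L=D_{\mathbf 1+\gamma+S\mathbf 1}-A$ depends only on the data. Integration by parts gives the exact identities

$$\mathcal L\langle x\rangle=h-\langle D_yx\rangle,\qquad\mathcal L\langle xx^*\rangle=h\langle x\rangle^*+I-\langle D_yxx^*\rangle .\tag{C.1}$$

Under the prior, $y=O(W^{-1/2})$ in every $L^p$. Conditional expectation contracts $L^p$, so the last terms in (C.1) can be estimated at the true signal.

By (3.3), $\Lambda\succeq c$. By Prop. 3.2 and (3.4), there is $c_2>0$ such that $\mathcal L\succ c_2$ outside an event of exponentially small probability. Moreover $J=\max(\mathcal L,c_2)^{-1}$ satisfies $X^*JX/W=\Lambda^{-1}+o(1)$ in every $L^p$. Multiplying (C.1) by $J$ gives, in every $L^p$,

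$$\langle x\rangle=Jh-\langle JD_yx\rangle+O(e^{-cW}),\qquad\|\langle xx^*\rangle-Jh(Jh)^*\|_F=O(\sqrt W).\tag{C.2}$$

**Part 1.** The noises $\zeta_t$ are independent of $(x,J)$. Hence $x_k^*Jh/W=(\Lambda^{-1}\gamma)_k+o(1)=q_k+o(1)$ in $L^2$. Now insert (C.2) in the identities
$$\mathbb E\|\langle x_k\rangle\|^2=\mathbb E\,x_k^*\langle x_k\rangle,\qquad\mathbb E\|\langle x_kx_k^*\rangle\|_F^2=\mathbb E\,x_k^*\langle x_kx_k^*\rangle x_k .$$

**Part 2.** Adding a constant to $\chi$ does not change the law of the data, and both sides of the claim are quadratic in $(\chi,\phi)$. So we may assume that one $\chi_t$ is zero and that the bracket equals one. By connectedness, $\chi$ is then bounded.

Put $h_\chi=\sum_t\chi_th_t$. The score is $\Phi=2\operatorname{Im}h_\chi^*\langle x\rangle$. We compare it with the statistic $T=2\operatorname{Im}h_\chi^*Jh$.

Let $v,v'$ be any of the vectors $x_k$ or $\zeta_t$. The gradient of $v^*Jv'$ in the Gaussian variables $(x,\zeta,H)$ has norm at most

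$$C\big(\|v\|+\|v'\|\big)+C\|v\|\|v'\|\big(W^{-1/2}+\|x\|/W\big),$$

which is $O(\sqrt W)$ in $L^4$. Complex conjugation shows that $\operatorname{Im}v^*Jv'$ is centred. By the Gaussian Poincaré inequality in $L^4$, it is $O(\sqrt W)$ in $L^4$. In particular $T=O(\sqrt W)$. Because $y$ is real, (C.2) gives

$$\Phi-T=-2\Big\langle\sum_ky_k\operatorname{Im}h_\chi^*Jx_k\Big\rangle+o(1)=O(1)\quad\text{in }L^2 .$$

Therefore $\mathbb E\Phi^2=\mathbb E\Phi T+O(\sqrt W)$, and $\mathbb E\Phi T=\frac d{d\tau}\mathbb E_\tau T\big|_{\tau=0}$. In law, the twist replaces $h_t$ by $e^{-i\tau\chi_t}h_t$. Put $b_k=\sum_{k(t)=k}\gamma_t\chi_t$. The terms with $t=t'$ below vanish, so

$$\begin{aligned}\mathbb E\Phi T&=2\sum_{t,t'}\chi_t(\chi_t-\chi_{t'})\operatorname{Re}\mathbb E\,h_t^*Jh_{t'}\\&=2W\Big[\sum_t\gamma_tq_{k(t)}\chi_t^2-\langle b,\Lambda^{-1}b\rangle\Big]+o(W).\end{aligned}$$

Finally, $\langle b,\Lambda^{-1}b\rangle\ge2\langle b,q\phi\rangle-\langle q\phi,\Lambda q\phi\rangle$. Substituting (3.3) gives the stated bound. ∎

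## D Proof of Thm. 2.2 (Delocalization and Localization)

### D.1 The delocalized regime

Let $r=\max(1,W\max R_{ab})$, so that $Kr^2/W\to0$. Fix $\vartheta\in(0,1)$ and put $\eta=\vartheta/(Kr)$. Apply Sec. 3.1 with $\mathcal U=\mathcal V$ and $\gamma=\eta\mathbf 1$, so that $\mathcal L=(1+\eta)I-M$. This field increases $q$, by $O(\eta)$.

By (2.2) and Cauchy–Schwarz, $(\phi_a-\phi_b)^2$ is at most $r$ times the first sum in (3.3). Compare $\phi_a$ with the average of $\phi$. It follows that $(\Lambda^{-1})_{aa}\le Cr/\vartheta$, and that the second smallest eigenvalue of $\Lambda$ is at least $1/(Kr)$.

Put $E=\Gamma-D_g$ and $\Sigma=D_g^{-1}\Lambda^{-1}D_g^{-1}$. Then $\Sigma\succeq c$, and its entries are $O(r)$ for fixed $\vartheta$. We bound $\mathbb E\|\Sigma^{1/2}E\Sigma^{1/2}\|_F^2$ by splitting $E$ into three parts.

- The mean is diagonal with entries $O(1/W)$, by Prop. 3.2. It contributes $O(K^2r^2/W^2)$.
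- Off-diagonal entries belonging to different pairs are uncorrelated, by the symmetries $x_k\mapsto-x_k$. Also $\sum_{k\ne l}\mathbb E|\Gamma_{kl}|^2\le\mathbb E\|G\|_F^2/W^2\le CK/W$. They contribute $O(Kr^2/W)$.
- The Poincaré inequality in $(x,H)$ gives $\operatorname{Var}(\sum_kv_k\Gamma_{kk})\le C\|v\|^2/W$. The matrix $(\Sigma_{kl}^2)$ is positive semidefinite with trace $O(Kr^2)$. So the centred diagonal contributes $\sum_{k,l}\Sigma_{kl}^2\operatorname{Cov}(\Gamma_{kk},\Gamma_{ll})=O(Kr^2/W)$.

Thus $\Sigma^{1/2}E\Sigma^{1/2}$, $E\Sigma^{1/2}$ and $E$ all tend to zero in norm, in probability. We have

$$\Gamma^{-1}=D_g^{-1}-D_g^{-1}ED_g^{-1}+D_g^{-1}E\Gamma^{-1}ED_g^{-1},$$

so $\Gamma^{-1}-S=(1+o(1))\Lambda$ as quadratic forms. By Prop. 3.2, $\mathcal L\succ0$, and its second smallest eigenvalue is at least $c\eta/\vartheta$, with $c$ independent of $\vartheta$. Using $\Lambda q=\eta\mathbf 1$, we also get

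$$\frac{\eta\,x^*\mathcal L^{-1}x}N=(1+o(1))\frac{\eta\langle\mathbf 1,\Lambda^{-1}\mathbf 1\rangle}K=\bar q+O(\vartheta)+o(1).\tag{D.1}$$

The middle expression is at least $c_0-o(1)$. So the smallest eigenvalue of $\mathcal L$ lies in $(0,C\eta]$. Since $\vartheta$ is arbitrary, $\lambda_1(M)-1=o(1/(Kr))$.

By the spectral decomposition, the left side of (D.1) then equals $|u^*x|^2/N+O(\vartheta)+o(1)$. Let $\vartheta\to0$. Optimality follows from Thm. 2.1. ∎

### D.2 The localized regime

Condition on a balanced $x$. By Prop. 3.2, with high probability $\|A\|\le C$ and $\Xi-D_{S\mathbf 1}\preceq1-c_1$. For a box $I\subset\mathcal V$, let $\lambda_I$ be the top eigenvalue of the principal submatrix $M_I$.

**Large boxes reach one —** Let $\mathcal U$ be a cube of fixed side $L$. Then the identity minus $M_{\mathcal U}$ is the matrix $\mathcal L$ for the field $\gamma_k=\sum_{l\notin\mathcal U}S_{kl}$. This pair is admissible, since the global $q$ is a subsolution.

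Taking $\phi=\mathbf 1$ in (3.3) shows that $\Lambda$ has an eigenvalue at most $C/L$. By (3.4) and Prop. 3.2, $\lambda_{\mathcal U}\ge1-C/L-o(1)$. Hence $\lambda_I\ge1-o(1)$ for every box $I$ whose sides diverge.

**Anti-concentration —** Split $H_I$ into its component along the matrix with blocks $\sqrt{S_{kl}/W}\,x_kx_l^*$ and the orthogonal part. This gives $\Xi_I=\Xi^\perp+(\zeta/s)Z_I$, where $\zeta$ is standard normal and independent of $\Xi^\perp$, and $s^2\asymp W|I|\le N$. Thus

$$\lambda_I=\varphi(1+\zeta/s),\qquad\varphi(t)=\lambda_1\big(tZ_I+\Xi^\perp-(D_{S\mathbf 1})_I\big).$$

The function $\varphi$ is convex, $C$-Lipschitz and independent of $\zeta$. With high probability, $\varphi(0)\le1-c_1+o(1)$ and $\varphi(1)\ge1-o(1)$. Its slope is then at least $c_1/2$ in a fixed neighbourhood of $1$. So for every sequence $\delta\to0$,

$$\sup_y\mathbb P\big(|\lambda_I-y|\le\delta/\sqrt N\big)\to0 .\tag{D.2}$$

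**Localization —** Rescale a fixed smooth partition of unity to obtain $\sum_j\chi_j^2=1$ on $\mathcal V$. Here the number of terms is bounded, $\chi_j$ is $O(1/n)$-Lipschitz, and it is supported in a box $I_j$ with sides of order $n$ and at most $\varepsilon n/3$.

We use the IMS localization formula. For $T=\lambda_1(M)-M$, the matrix $\sum_jD_{\chi_j}TD_{\chi_j}-T$ has blocks $\frac12\sum_j(\chi_j(k)-\chi_j(l))^2A_{kl}$. By (A1), its norm is $O(n^{-2})$. Since $Tu=0$,

$$\sum_j\big(\lambda_1(M)-\lambda_{I_j}\big)\|D_{\chi_j}u\|^2=O(n^{-2}),$$

and every term is non-negative.

Let $I_\star$ be the box with the largest $\lambda_{I_j}$. Disjoint boxes have independent eigenvalues. By (D.2), with high probability every $I_j$ disjoint from $I_\star$ satisfies $\lambda_1(M)-\lambda_{I_j}\ge\delta/\sqrt N$. For these boxes,

$$\|D_{\chi_j}u\|^2=O\Big(\frac{\sqrt N}{\delta n^2}\Big)=O\Big(\delta^{-1}\sqrt{W/n^{4-d}}\Big)\to0,$$

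provided $\delta\to0$ slowly enough. The other boxes fit in a cube of side $\varepsilon n$. As $x$ is balanced, $|u^*x|^2/N\le\varepsilon^d+o(1)$. ∎

## E Proof of Cor. 2.3 (Band Profiles)

An interval of length $\ell$ has top eigenvalue at least $\lambda-C/\ell$, so (A2) holds for large $\kappa$. Every long edge closes a short cycle with nearest-neighbour edges, so (A4) holds. The constant $q_\star$ solves (2.1) away from the ends. By Lem. 3.1, $q_k-q_\star$ decays exponentially in the distance to the ends.

Let $a<b$. The potential $k$, clipped to $[a,b]$, has energy $W(q_\star^2D(b-a)+O(1))$. This bounds $R_{ab}$ from below.

For the upper bound, send a current $js_j/D$ along every edge of length $j$ inside $[a,b]$. After bounded corrections on nearest-neighbour edges near $a$ and $b$, this is a unit flow. Thomson's principle gives the matching bound, and so

$$R_{ab}=\frac{b-a+O(1)}{Wq_\star^2D}.$$

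Part 2 and the first claim of part 1 now follow from Thm. 2.1, since
$$\int_0^1\!\!\int_0^1e^{-\alpha|s-t|}\,ds\,dt=\frac{2(\alpha-1+e^{-\alpha})}{\alpha^2}.$$
Part 3 follows from Thm. 2.2, since $N\max R_{ab}^2\asymp K^3/W=N^3/W^4$.

Finally, let $\beta=1$ and $W\ll\log N$, the one case where (A3) is dropped. Split the blocks into consecutive groups of $\kappa$, and reveal each group up to an independent uniform sign. The relative signs of adjacent groups are independent and are observed through independent Gaussian channels.

Between two distant blocks, with high probability at least half of these channels have signal-to-noise ratio at most $CW$. Each such channel multiplies the squared correlation by at most $1-e^{-C'W}$. Hence $\mathcal C_{ab}\to0$ whenever $b-a\gg e^{C'W}$. This covers all but a vanishing fraction of pairs. ∎
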